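\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asp}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\KL}{\operatorname{KL}}

\title[A sharp threshold for truncated Gaussian policies]{Continuous-time exploratory investment with portfolio constraints: a sharp risk aversion threshold for truncated Gaussian policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study entropy-regularized expected utility maximization with a constant exploration weight and portfolio weights in a compact convex set. Chau, Nguyen and Nguyen showed that, for one asset and logarithmic utility, the optimal policy is a truncated Gaussian distribution. For general utility and any number of assets, we prove that this holds in all Black--Scholes markets and for all horizons if and only if relative risk aversion is everywhere at least one. For a fixed market we find an explicit threshold $\rho_c\in(0,1]$. If relative risk aversion is at least $\rho_c$, the optimal policy is a truncated Gaussian for all horizons and exploration weights. This condition is also necessary when relative risk aversion is monotone. Below the threshold, exploration can make the value function locally convex, and the values of truncated Gaussian policies then stay bounded away from the optimum. For power utility we identify the long-horizon limit of the optimal policy. Finally, we show that risk aversion at least one remains sufficient in incomplete markets with correlated factors.
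\end{abstract}
\maketitle

\section{Introduction}

In the exploratory formulation of continuous-time reinforcement learning (RL), due to \citet{WZZ}, an agent draws her actions from a distribution and is rewarded for its entropy. The optimal distribution is Gaussian for mean--variance portfolio selection \citep{WZ} and for logarithmic utility \citep{JSW}. Such results tell an actor--critic algorithm \citep{JZ} which family of policies to search.

\citet{CNN} introduced portfolio constraints into this setting, by restricting the fraction of wealth in one risky asset to an interval. Their Lemma 4.1 says that the optimal policy is a truncated Gaussian \emph{provided that} the value function satisfies $v_{xx}<0$. Their Theorem 4.1 verifies this for logarithmic utility by solving the Hamilton--Jacobi--Bellman (HJB) equation explicitly. They also solve a quadratic problem, in which the amount invested is randomized instead of the fraction.

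Work on power utility has changed the objective so that the HJB equation becomes homogeneous in wealth. \citet{CG} observed that, with a constant exploration weight and no constraint, the value is infinite when risk aversion is below one. They then took a weight proportional to a power of wealth. \citet{LYYZ} use such a weight and constrain the mean of the policy. \citet{DDJZ} use a recursive weight. With a recursive weight, \citet{NN} obtain truncated Gaussian policies under stochastic volatility for constant relative risk aversion in $(0,1)$. To our knowledge, the sign of $v_{xx}$ in the original constrained problem has not been determined beyond the logarithm.

This sign is not automatic. The classical proof of concavity mixes the amounts invested by two strategies. With $d$ assets, the entropy of the fractions equals the entropy of the amounts minus $d\ln x$, and $-d\ln x$ is convex in wealth $x$. Moreover, on a compact action set the Hamiltonian is finite for either sign of $v_{xx}$.

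In this paper we keep the objective of \citet{CNN} and allow a general utility $U$, several assets and any compact convex constraint set $\cC$ with nonempty interior. Write $R_U(x)=-xU''(x)/U'(x)$. Let $\beta$ be the vector of excess returns, $\Sigma$ the covariance matrix and $\bar\pi$ the centroid of $\cC$, and put
\begin{equation}\label{eq:rhoc}
\rho_c:=\min\Big\{1,\ \sup_{\pi\in\cC\setminus\{0\}}\frac{2\beta\cdot(\pi-\bar\pi)}{\pi^\top\Sigma\pi}\Big\}.
\end{equation}
Our main result, Theorem \ref{thm:main}, shows that the optimal policy is a truncated Gaussian for all horizons and exploration weights if $R_U\ge\rho_c$. The converse holds whenever $R_U$ is monotone. Without any monotonicity, the utilities for which the conclusion holds in every market are exactly those with $R_U\ge1$. The logarithm thus lies on the boundary of the largest possible class. For exponential utility, by contrast, the conclusion fails at every horizon once the exploration weight is small.

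The proofs rest on two martingales, obtained from the invariance of the HJB equation under shifts of time and of log-wealth. We combine them with the coupling arguments that \citet{Hobson} used for option prices. The regularity of the value function is obtained by standard methods \citep{Krylov,FS}; see \citet{TZZ} for elliptic exploratory equations. Without exploration, the transfer of risk aversion properties from $U$ to the value function was studied by \citet{Borell} and \citet{Xia}. In that setting constant relative risk aversion is preserved. With exploration, we show that it strictly decreases unless it equals one, and we compute its long-horizon limit.

Section \ref{se:form} sets up the problem. Section \ref{se:main} contains the main theorem and its consequence for learning within the Gaussian family. Section \ref{se:power} treats power utility, Section \ref{se:factor} treats random coefficients, and Section \ref{se:concl} concludes. The longer proofs are in the Appendix.

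\medskip
\noindent\textbf{Notation.} We write $\R_+=(0,\infty)$, $\KL(\lambda|\lambda')=\int\lambda\ln(\lambda/\lambda')\,d\pi$, and $\nu=1/|\cC|$ for the uniform density on $\cC$. The normal density with mean $\alpha$ and positive definite covariance $V$, conditioned on $\cC$, is $\mathcal N(\pi|\alpha,V)|_\cC$. The constant $K$ may change from line to line.

\section{Formulation}\label{se:form}

The market has a bond with interest rate $r$ and $d$ risky assets following geometric Brownian motions, with drift vector $\mu$ and invertible volatility matrix $\sigma$. We set $\Sigma=\sigma\sigma^\top$ and $\beta=\mu-r\mathbf 1$, and assume $\beta\neq0$. The vector of fractions of wealth held in the risky assets must lie in a compact convex set $\cC\subset\R^d$ with nonempty interior. Its centroid $\bar\pi=\int_\cC\pi\nu\,d\pi$ is an interior point, so $\rho_c>0$.

\begin{asp}\label{asp:U}
The utility $U\in C^2(\R_+)$ satisfies $U'>0$, $U''\le0$ and $xU'(x)+x^2|U''(x)|\le K(x^K+x^{-K})$ for some $K$.
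\end{asp}

This assumption is in force throughout. It covers logarithmic, power and exponential utilities and their sums.

\subsection{The problem without exploration}
For $\rho\in\R$ define
\[
g_\rho(\pi)=\beta\cdot\pi-\frac\rho2\,\pi^\top\Sigma\pi,\qquad c(\rho)=\max_{\pi\in\cC}g_\rho(\pi).
\]
An investor with constant relative risk aversion $\rho>0$ who does not explore holds the maximizer of $g_\rho$, and her certainty equivalent grows at rate $r+c(\rho)$; see \citet{CK}. The function $c$ is nonincreasing.

\subsection{Optimal investment with exploration}
For a density $\lambda$ on $\cC$ let
\[
A(\lambda)=\int_\cC\beta\cdot\pi\,\lambda(\pi)\,d\pi,\qquad B(\lambda)=\Big(\int_\cC\pi^\top\Sigma\pi\,\lambda(\pi)\,d\pi\Big)^{1/2}.
\]
An admissible policy is a progressively measurable family $(\lambda_s)$ of densities on $\cC$, defined on some filtered probability space carrying a Brownian motion $W$. This includes the processes generated by the feedback policies of \citet{CNN}. The exploratory wealth follows
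\begin{equation}\label{eq:X}
dX_s=X_s\big[(r+A(\lambda_s))\,ds+B(\lambda_s)\,dW_s\big],\qquad X_t=x>0.
\end{equation}
Given an exploration weight $m>0$ and a horizon $T>0$, set
\begin{equation}\label{eq:J}
J(t,x;\lambda)=\E\Big[U(X_T)-m\int_t^T\!\!\int_\cC\lambda_s\ln\lambda_s\,d\pi\,ds\Big],\qquad v(t,x)=\sup_\lambda J(t,x;\lambda).
\end{equation}
Since $A$ and $B$ are bounded, all moments of $\sup_s(X_s+X_s^{-1})$ are bounded uniformly over policies. Also $-\int\lambda\ln\lambda\,d\pi=\ln|\cC|-\KL(\lambda|\nu)$. Hence $J$ is well defined in $[-\infty,\infty)$ and $v$ is finite.

\subsection{HJB equation and optimal distribution control}
Define the smooth function
\[
\Lambda(\zeta,\rho)=\ln\int_\cC e^{\zeta g_\rho(\pi)}\nu\,d\pi,\qquad \zeta,\rho\in\R.
\]
It vanishes at $\zeta=0$ and is strictly convex in $\zeta$, because $g_\rho$ is not constant. For $\zeta>0$, the map $\Lambda(\zeta,\cdot)$ is a decreasing diffeomorphism of $\R$, and
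\begin{equation}\label{eq:Lam}
\beta\cdot\bar\pi-\frac\rho2B^2(\nu)\le\frac{\Lambda(\zeta,\rho)}\zeta<c(\rho).
\end{equation}
The lower bound is Jensen's inequality, and it is the limit of $\Lambda/\zeta$ as $\zeta\to0$, locally uniformly in $\rho$. The upper bound is the limit as $\zeta\to\infty$.

\begin{thm}\label{thm:HJB}
The value function belongs to $C^{1,2}([0,T]\times\R_+)\cap C^\infty([0,T)\times\R_+)$, and $v_x>0$. In terms of
\begin{equation}\label{eq:zR}
z(t,x):=\frac{xv_x(t,x)}m,\qquad R(t,x):=-\frac{xv_{xx}(t,x)}{v_x(t,x)},
\end{equation}
it solves
\begin{equation}\label{eq:HJB}
v_t+rxv_x+m\ln|\cC|+m\Lambda(z,R)=0,\qquad v(T,\cdot)=U.
\end{equation}
Under the feedback policy
\begin{equation}\label{eq:gibbs}
\lambda^*(\pi|t,x)\propto\exp\{z(t,x)\,g_{R(t,x)}(\pi)\},\qquad\pi\in\cC,
\end{equation}
equation \eqref{eq:X} has a pathwise unique strong solution $X^*$. Every admissible policy satisfies
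\begin{equation}\label{eq:regret}
v(t,x)-J(t,x;\lambda)=m\,\E\int_t^T\KL\big(\lambda_s\,|\,\lambda^*(\cdot|s,X_s)\big)\,ds .
\end{equation}
In particular, $\lambda^*$ is the unique optimal policy up to null sets.
\end{thm}

\begin{lm}\label{lm:mart}
The processes $z(s,X^*_s)$ and $\Lambda\big(z(s,X^*_s),R(s,X^*_s)\big)$ are continuous martingales on $[t,T]$.
\end{lm}

Both statements are proved in Appendix \ref{ap:A}. The Hessian of $\ln\lambda^*$ in $\pi$ is $-zR\Sigma$. Therefore $\lambda^*(\cdot|t,x)$ is a truncated Gaussian if and only if $R(t,x)>0$, and in that case
\begin{equation}\label{eq:TG}
\lambda^*(\pi|t,x)=\mathcal N\Big(\pi\,\Big|\,\frac{\Sigma^{-1}\beta}{R(t,x)},\ \frac{\Sigma^{-1}}{z(t,x)R(t,x)}\Big)\Big|_\cC .
\end{equation}
Where $R<0$, the optimal density is strictly log-convex.

\section{Constrained optimal investment with exploration for general utility}\label{se:main}

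\subsection{Optimal policy with portfolio constraints}
Our main result is the following.

\begin{thm}\label{thm:main}
Let $\rho_c$ be given by \eqref{eq:rhoc}.
\begin{enumerate}
\item[(a)] If $R_U\ge\rho_c$ on $\R_+$, then $R>0$ on $[0,T]\times\R_+$ for all $m$ and $T$. The optimal policy is then the truncated Gaussian \eqref{eq:TG}.
\item[(b)] Suppose that $R_U(x)\to\rho<\rho_c$ as $x\to0$ (resp.\ $x\to\infty$). There is $T_*(\rho)\in[0,\infty)$, depending only on $\rho,\beta,\Sigma,\cC$, such that $R(0,\cdot)$ takes negative values for each $T>T_*(\rho)$ and all sufficiently small (resp.\ large) $m$. Moreover, $T_*(0)=0$.
\item[(c)] Suppose that $R_U(x_0)<1$ for some $x_0$. Fix $m>0$, put $\zeta_0=x_0U'(x_0)/m$, and let
\begin{equation}\label{eq:T0}
T>\frac{R_U(x_0)}{(1-R_U(x_0))\,\zeta_0\,\Lambda_{\zeta\zeta}(\zeta_0,0)} .
\end{equation}
In the market with volatility $\varepsilon\sigma$, the function $R(0,\cdot)$ takes negative values for all sufficiently small $\varepsilon>0$.
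\end{enumerate}
Consequently, the optimal policy is everywhere a truncated Gaussian for all $\sigma$ and $T$ if and only if $R_U\ge1$. If the market is fixed and $R_U$ is monotone, it is everywhere a truncated Gaussian for all $m$ and $T$ if and only if $R_U\ge\rho_c$.
\end{thm}

Part (a) comes from bounds on $R$ that involve neither $m$ nor $T$. Put
\[
\ell(\rho):=\frac{2(\beta\cdot\bar\pi-c(\rho))}{B^2(\nu)} .
\]

\begin{lm}\label{lm:bounds}
Let $\rho\ge0$. The following hold on $[0,T]\times\R_+$.
\begin{enumerate}
\item[(i)] If $R_U\le\rho$, then $R\le\rho$.
\item[(ii)] If $R_U\ge1$, then $R\ge1$.
\item[(iii)] If $R_U\ge\rho$, then $\Lambda(z,R)<c(\rho)z$ and $R>\ell(\rho)$.
\end{enumerate}
\end{lm}

\begin{proof}
(i) Let $u=\int_1^xs^{-\rho}ds$. For $M>0$, the derivative of $U(Mx)$ with respect to $u$ is $Mx^\rho U'(Mx)$, which is nondecreasing. For a fixed policy, $X_T/x$ and the entropy term do not depend on $x$. So $J$ is convex in $u$, and so is its supremum $v$. Thus $x^\rho v_x$ is nondecreasing in $x$, that is, $R\le\rho$.

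(ii) By Lemma \ref{lm:mart}, $xv_x(t,x)=\E[X_T^*U'(X_T^*)]$. Two optimal wealth processes driven by the same Brownian motion coincide after they meet, by pathwise uniqueness. Hence $X^*_T$ is nondecreasing in the initial wealth. Since $xU'(x)$ is nonincreasing, so is $xv_x(t,x)$. This means $R\ge1$.

(iii) Put $Z_T=z(T,X_T^*)>0$. Lemma \ref{lm:mart}, the upper bound in \eqref{eq:Lam} and the monotonicity of $c$ give
\[
\Lambda\big(z(t,x),R(t,x)\big)=\E\big[\Lambda(Z_T,R_U(X_T^*))\big]<c(\rho)\,\E[Z_T]=c(\rho)\,z(t,x).
\]
The lower bound in \eqref{eq:Lam} now yields $\beta\cdot\bar\pi-RB^2(\nu)/2<c(\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $\ell(\rho)\ge0$ exactly when $2\beta\cdot(\pi-\bar\pi)\le\rho\,\pi^\top\Sigma\pi$ for all $\pi\in\cC$. By continuity it is enough to test $\pi\ne0$. Hence
\begin{equation}\label{eq:equiv}
\rho\ge\rho_c\quad\Longleftrightarrow\quad\rho\ge1\ \text{ or }\ \ell(\rho)\ge0,
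\end{equation}
and (a) follows from Lemma \ref{lm:bounds}(ii) and (iii). Parts (b) and (c) are proved in Appendix \ref{ap:B}. The first equivalence in the theorem follows from (a) and (c), because $\rho_c\le1$. The second follows from (a) and (b), because a monotone $R_U$ tends to its infimum at $0$ or at $\infty$.
\end{proof}

\begin{rem}
For $U(x)=\ln x$, Lemmas \ref{lm:mart} and \ref{lm:bounds} give $z\equiv1/m$ and $R\equiv1$. Then $\lambda^*=\mathcal N(\cdot\,|\Sigma^{-1}\beta,m\Sigma^{-1})|_\cC$, and \eqref{eq:HJB} gives
\[
v(t,x)=\ln x+\Big(r+m\ln\int_\cC e^{g_1(\pi)/m}d\pi\Big)(T-t).
\]
For $d=1$ this is Theorem 4.1 of \citet{CNN}.
\end{rem}

\begin{cor}\label{cor:interval}
Let $d=1$, $\mu>r$, $\cC=[a,b]$ and $\pi^{Merton}=(\mu-r)/\sigma^2$. With the convention $1/0=\infty$,
\[
\rho_c=\begin{cases}\min\{1,\ \pi^{Merton}/(a+b)^+\}&\text{if }a\le0\le b,\\[2pt]
\min\{1,\ \pi^{Merton}(b-a)/b^2\}&\text{otherwise.}\end{cases}
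\]
\end{cor}

\begin{proof}
We maximize $(2\pi-a-b)/\pi^2$, whose derivative is $2(a+b-\pi)/\pi^3$. If $0\notin[a,b]$, the function is increasing on $[a,b]$. If $0\in[a,b]$ and $a+b>0$, its maximum is $1/(a+b)$, attained at $\pi=a+b$. If $0\in[a,b]$ and $a+b\le0$, it is unbounded above near $0$.
\end{proof}

\begin{rem}
If short selling and borrowing are both prohibited, then $\rho_c=\min\{1,\pi^{Merton}\}$. For symmetric position limits, $\rho_c=1$. The utilities $-e^{-x}$ and $\ln(1+x)$ have $R_U(0+)=0$. For them, Theorem \ref{thm:main}(b) applies in every market, for every $\cC$ and at every horizon, once $m$ is small.
\end{rem}

\subsection{The cost of restricting to truncated Gaussian policies}
A negative value of $R$ at a single point causes a loss from every initial wealth.

\begin{prop}\label{prop:gap}
Suppose that $R<0$ at some point of $[0,T)\times\R_+$. Let $\mathcal G$ be the set of admissible policies whose densities $\lambda_s$ are all log-concave. Then
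\[
\sup_{\lambda\in\mathcal G}J(0,x;\lambda)<v(0,x)\qquad\text{for every }x>0.
\]
\end{prop}

The proof is in Appendix \ref{ap:B}. In the situations of Theorem \ref{thm:main}(b) and (c), therefore, no learning scheme whose policies are truncated Gaussians can converge to the optimal value, however their means and covariances are parametrized.

\section{Optimal portfolio with constraints and exploration for power utility}\label{se:power}

Let $U(x)=x^{1-\rho}/(1-\rho)$ with $\rho\ge0$ and $\rho\neq1$. Although \eqref{eq:HJB} is not homogeneous in wealth, its solution can be described by taking $z$ as the state variable.

\begin{thm}\label{thm:power}
For each $t$, the map $z(t,\cdot)$ is a bijection of $\R_+$, and $R(t,x)=\cR(T-t,z(t,x))$ for a continuous function $\cR$ on $[0,\infty)\times\R_+$ that depends only on $\rho,\beta,\Sigma,\cC$. It has the following properties.
\begin{enumerate}
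\item[(a)] $\cR(0,\zeta)=\rho$, and $\cR(\tau,\zeta)$ is strictly decreasing in $\tau$.
\item[(b)] The limit $\cR_\infty(\zeta)=\lim_{\tau\to\infty}\cR(\tau,\zeta)$ is the unique solution of
\begin{equation}\label{eq:limit}
\Lambda(\zeta,\cR_\infty(\zeta))=\begin{cases}c(\rho)\,\zeta&\text{if }\rho<1,\\[2pt]
\int_0^\zeta\min\{\Lambda_\zeta(u,1),c(\rho)\}\,du&\text{if }\rho>1.\end{cases}
\end{equation}
\item[(c)] If $\rho<1$, then $\inf\cR=\ell(\rho)$.
\item[(d)] If $\rho<\rho_c$, there is $T_*(\rho)\in[0,\infty)$ such that $\cR(\tau,\cdot)>0$ for $\tau<T_*(\rho)$, while $\cR(\tau,\cdot)$ takes negative values for $\tau>T_*(\rho)$. Moreover, $T_*(0)=0$.
\end{enumerate}
\end{thm}

The proof, given in Appendix \ref{ap:C}, does not use Theorem \ref{thm:main}(b) or (c). By \eqref{eq:gibbs}, the optimal density at a fixed level $z=\zeta$ converges, as the horizon grows, to the density proportional to $\exp\{\zeta g_{\cR_\infty(\zeta)}\}$. Part (c) shows that the bound $\ell(\rho)$ in Lemma \ref{lm:bounds} is optimal for $\rho<1$. The critical horizon does not depend on $m$. Reducing $m$ moves the non-Gaussian region to lower wealth, but does not remove it.

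\begin{rem}
The constrained numerical example of \citet{CNN} has $r=0.03$, $\mu=0.08$, $\sigma=0.3$ and $\cC=[0,1]$. In this market $\rho_c=5/9$. For $U(x)=2\sqrt x$ we have $c(1/2)=0.0275$, $\beta\bar\pi=0.025$ and $B^2(\nu)=0.03$. The infimum of $R$ over all wealth levels and horizons is therefore $-1/6$.
\end{rem}

\section{An extension to random coefficient models}\label{se:factor}

Let $W$ now be $k$-dimensional. Let $r$, $\mu$ and the $d\times k$ matrix $\sigma$ be functions of a factor $\eta\in\R^n$ that follows
\[
d\eta_s=\mu_Y(\eta_s)\,ds+\sigma_Y(\eta_s)\,dW_s .
\]
We assume that $r,\mu,\sigma,\mu_Y,\sigma_Y$ are bounded with bounded derivatives of all orders. We also assume that $|\sigma^\top u+\sigma_Y^\top u'|^2\ge\delta(|u|^2+|u'|^2)$ for some $\delta>0$ and all $u\in\R^d$, $u'\in\R^n$. Put $\Gamma=\sigma\sigma_Y^\top$. The condition $\beta\ne0$ is not needed in this section.

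As in \citet{DDJ} and \citet{NN}, exploration is driven by a separate noise. Let $e_s$ and $V_s$ be the mean and covariance of $\lambda_s$, and let $\widetilde W$ be a $d\times k$ matrix of Brownian motions, independent of each other and of $W$. The wealth follows
\begin{equation}\label{eq:Xfactor}
\frac{dX_s}{X_s}=(r+\beta\cdot e_s)\,ds+e_s^\top\sigma\,dW_s+\operatorname{tr}\big(\sigma^\top V_s^{1/2}d\widetilde W_s\big).
\end{equation}
Define $v(t,x,\eta)$, $z$ and $R$ by \eqref{eq:J} and \eqref{eq:zR}.

\begin{thm}\label{thm:factor}
Suppose that $R_U\ge1$. For $t<T$, the value function is smooth, $v_x>0$ and $1\le R\le\sup R_U$. The unique optimal policy is
\[
\lambda^*(\pi|t,x,\eta)=\mathcal N\Big(\pi\,\Big|\,\frac{\Sigma^{-1}(\beta+\Gamma D_\eta\ln v_x)}{R},\ \frac{\Sigma^{-1}}{zR}\Big)\Big|_\cC .
\]
\end{thm}

\begin{proof}
Appendix \ref{ap:A} is written for this model. It shows that $v$ is smooth for $t<T$, that $xv_x=\E[X_T^*U'(X_T^*)]>0$, and that the unique optimal policy is
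\[
\lambda^*\propto\exp\Big\{z\Big(\pi\cdot(\beta+\Gamma D_\eta\ln v_x)-\frac R2\,\pi^\top\Sigma\pi\Big)\Big\}.
\]
It also gives pathwise uniqueness for $(X^*,\eta)$. Two solutions with the same noise and the same initial factor have the same factor path, so their wealth processes coincide after they meet. The proofs of Lemma \ref{lm:bounds}(i) and (ii) thus apply unchanged. Completing the square gives the formula.
\end{proof}

\section{Conclusion}\label{se:concl}

With a constant exploration weight and compact constraints, truncated Gaussian exploration is optimal in every market exactly for investors who are at least as risk averse as the logarithmic investor. In a given market the threshold is $\rho_c$, and it is sharp among utilities with monotone relative risk aversion. Two questions remain open. We have no formula for $T_*(\rho)$ when $\rho>0$. For a fixed market, we also do not decide the case of a nonmonotone $R_U$ that falls below $\rho_c$ without having a limit below $\rho_c$ at $0$ or $\infty$.

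\appendix

\section{Technical proofs of Section \ref{se:form}}\label{ap:A}

\subsection{Preliminaries}
We work in the model of Section \ref{se:factor}. For the model of Section \ref{se:form}, delete $\eta$ and use \eqref{eq:X} in place of \eqref{eq:Xfactor}. Let $y=\ln x$, $Y=\ln X$ and $\xi=(y,\eta)$. The generator of the state is $\cL^\lambda=\int_\cC\cL^\pi\lambda(\pi)\,d\pi$, where
\[
\cL^\pi w=(r+\beta\cdot\pi)w_y+\tfrac12\pi^\top\Sigma\pi\,(w_{yy}-w_y)+\pi\cdot\Gamma D_\eta w_y+\mu_Y\cdot D_\eta w+\tfrac12\operatorname{tr}(\sigma_Y\sigma_Y^\top D_\eta^2w).
\]
Put $H[w]=m\ln\int_\cC\exp(\cL^\pi w/m)\,\nu\,d\pi$ and $\lambda^w\propto\exp(\cL^\pi w/m)$. For every density $\lambda$,
\begin{equation}\label{eq:DV}
\cL^\lambda w-m\KL(\lambda|\nu)=H[w]-m\KL(\lambda|\lambda^w).
\end{equation}
The density $\lambda^w$ belongs to the family $\lambda_\theta\propto\exp(q\cdot\pi+\pi^\top Q\pi)$, $\theta=(q,Q)$, and its parameter satisfies $|\theta|\le K(|Dw|+|D^2w|)$. Let $H_N[w]$ be the maximum of the left side of \eqref{eq:DV} over the densities $\lambda_\theta$ with $|\theta|\le N$. For fixed $N$, the corresponding operators are uniformly elliptic, since
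\[
\int_\cC|u_0\sigma^\top\pi+\sigma_Y^\top u|^2\lambda_\theta\,d\pi\ge\delta\Big(u_0^2\int_\cC|\pi|^2\lambda_\theta\,d\pi+|u|^2\Big),\qquad (u_0,u)\in\R^{1+n}.
\]
Thus $w_t+H_N[w]=0$ is a uniformly parabolic Bellman equation with a compact control set. Its coefficients and running reward are bounded and continuous, together with their space derivatives of all orders. We use two classical facts about such equations.
\begin{enumerate}
\item[(F1)] For terminal data in $C_b^3$, there is a solution in $C_b^{1,2}([0,T]\times\R^{1+n})$, and it is the value function of the associated control problem \citep[Section IV.4]{FS}.
\item[(F2)] (Evans--Krylov.) Let $O'\Subset O$ be balls and $T'<T$. For some $\alpha\in(0,1)$, a solution in $C^{1,2}([0,T]\times\overline O)$ belongs to $C^{1+\alpha/2,2+\alpha}([0,T']\times O')$. Its norm there is bounded in terms of its $C^{1,2}$ norm, the equation and the two cylinders \citep{Krylov,LWang}.
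\end{enumerate}

\subsection{Proof of Theorem \ref{thm:HJB} and Lemma \ref{lm:mart}}

\emph{Step 1: bounds for smooth data.} Let $G\in C_c^\infty(\R)$ satisfy $|G|+|G'|+|G''|\le K_0e^{\kappa|y|}$, with $\kappa\ge0$. Let $w$ be the solution in (F1) with terminal value $G(y)$. It is the supremum of $\E[G(Y_T)-m\int_t^T\KL(\lambda_{\theta_s}|\nu)\,ds]$ over controls with $|\theta_s|\le N$. We claim that
\begin{equation}\label{eq:apriori}
|w|+|w_t|+|Dw|+|D^2w|\le Ke^{\kappa|y|},
\end{equation}
where $K$ is independent of $N$ and depends on $G$ only through $K_0$ and $\kappa$.

For a fixed control, the penalty does not depend on $\xi$, and $Y_T-y$ does not depend on $y$. The variable $Y_T-y$ has bounded exponential moments. By the usual estimates for stochastic flows, it is twice differentiable in $\eta$ in every $L^p$, with derivatives bounded in $L^p$. These bounds are uniform over all policies because $\cC$ is bounded. Hence $\E[G(Y_T)]$ and its first two derivatives in $\xi$ are bounded by $Ke^{\kappa|y|}$. The penalty is nonnegative and vanishes for $\theta=0$. Taking the supremum gives
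\[
|w|+|Dw|\le Ke^{\kappa|y|},\qquad D^2w\ge-Ke^{\kappa|y|}I .
\]
The model is time-homogeneous. A control can be prolonged by $\theta=0$ at no cost, and it can be shortened without increasing the penalty. By It\^o's formula, changing its duration by $h$ changes the expected terminal reward by at most $Khe^{\kappa|y|}$. This bounds $w_t$. Finally, $\cL^\nu w\le H_N[w]=-w_t$, and $\cL^\nu$ is uniformly elliptic. Together with the lower bound on $D^2w$, this bounds $D^2w$ from above and proves \eqref{eq:apriori}.

\emph{Step 2: removing the restriction on $\theta$.} As $G$ has compact support, \eqref{eq:apriori} also holds with $\kappa=0$ and another constant independent of $N$. For large $N$, the parameter of $\lambda^w$ therefore satisfies $|\theta|\le N$ everywhere, and
\begin{equation}\label{eq:w}
w_t+H[w]=0 .
\end{equation}
On a given bounded cylinder, \eqref{eq:apriori} shows that $w$ also solves $w_t+H_{N'}[w]=0$, where $N'$ depends on $G$ only through $K_0$ and $\kappa$. Apply (F2), and then Schauder estimates to the difference quotients of the smooth equation \eqref{eq:w}. It follows that $w$ is smooth for $t<T$, with local bounds on all derivatives that depend on $G$ only through $K_0$ and $\kappa$.

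The operator $H$ does not depend explicitly on $t$ or $y$. Differentiating \eqref{eq:w} gives
\begin{equation}\label{eq:lin}
h_t+\cL^{\lambda^w}h=0\qquad\text{for }h=w_y\text{ and for }h=w_t .
\end{equation}
Under the feedback $\lambda^w$, the equation for $\xi$ has bounded coefficients that are smooth for $t<T$. (The covariance of $\lambda^w$ is positive definite, so the square roots are smooth.) It thus has a pathwise unique strong solution, which extends continuously to time $T$. By \eqref{eq:lin} and It\^o's formula,
\begin{equation}\label{eq:FK}
w_y(t,\xi)=\E[G'(Y_T)],\qquad w_t(t,\xi)=-\E\big[H[G](\xi_T)\big].
\end{equation}

\emph{Step 3: general data.} Now let $G(y)=U(e^y)$. By Assumption \ref{asp:U}, there are $G_j\in C_c^\infty$ converging to $G$ in $C^2_{\rm loc}$, with common constants $K_0$ and $\kappa$. A subsequence of the solutions $w^j$ from Step 2 converges, locally uniformly with all derivatives on $\{t<T\}$, to a function $w$ satisfying \eqref{eq:apriori}, \eqref{eq:w} and \eqref{eq:lin}.

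The functions $G_j'$ and $H[G_j]$ converge locally uniformly and are bounded by $Ke^{\kappa|y|}$. The coefficients of the state equations are bounded uniformly in $j$. By \eqref{eq:FK}, $w^j_y$ and $w^j_t$ therefore approach their terminal values as $t\uparrow T$, locally uniformly in $\xi$ and uniformly in $j$. The same holds for $w^j$ by \eqref{eq:apriori}. Hence $w$, $w_y$ and $w_t$ extend continuously to $t=T$, with values $G$, $G'$ and $-H[G]$.

As in Step 2, the feedback $\lambda^*:=\lambda^w$ determines a pathwise unique strong solution $\xi^*$. By \eqref{eq:lin}, $w_y(s,\xi^*_s)$ and $w_t(s,\xi^*_s)$ are local martingales on $[t,T)$. By \eqref{eq:apriori} they are dominated by an integrable variable, so they are continuous martingales on $[t,T]$. In particular, $w_y=\E[X_T^*U'(X_T^*)]>0$.

\emph{Step 4: verification.} Under any admissible policy, It\^o's formula, \eqref{eq:apriori} and \eqref{eq:w} give
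\[
\E[G(Y_T)]-w(t,\xi)=\E\int_t^T\big(\cL^{\lambda_s}w-H[w]\big)(s,\xi_s)\,ds,
\]
where the integral converges absolutely. By \eqref{eq:DV},
\[
w(t,\xi)+m(T-t)\ln|\cC|-J=m\,\E\int_t^T\KL\big(\lambda_s|\lambda^*(\cdot|s,\xi_s)\big)\,ds
\]
in $[0,\infty]$. Thus $v=w+m(T-t)\ln|\cC|$, and \eqref{eq:regret} holds.

In the model of Section \ref{se:form}, $z=w_y/m$ and \eqref{eq:w} reads $m\Lambda(z,R)=-w_t-rw_y$. This proves \eqref{eq:HJB}, and Lemma \ref{lm:mart} follows from Step 3. Solving the last identity for $R$ shows that $R$ extends continuously to $t=T$ with value $R_U$. Hence $v\in C^{1,2}([0,T]\times\R_+)$. \qed

\section{Technical proofs of Section \ref{se:main}}\label{ap:B}

\subsection{Proof of Theorem \ref{thm:main}(b)}
Take $T_*(\rho)$ from Theorem \ref{thm:power}(d) and fix $T>T_*(\rho)$. Let $P(x)=xU'(x)$. At the endpoint under consideration, $xP'/P=1-R_U\to1-\rho>0$. So $P$ is increasing near that endpoint, and tends to $0$ (resp.\ $\infty$) there. For every small (resp.\ large) $m$ we can thus choose $x_m$ with $P(x_m)=m$, in such a way that $x_m\to0$ (resp.\ $x_m\to\infty$). Define
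\[
U_m(x)=\frac{U(x_mx)-U(x_m)}m .
\]
Then, locally uniformly on $\R_+$,
\[
xU_m'(x)=\frac{P(x_mx)}{P(x_m)}=\exp\int_1^x\big(1-R_U(x_mu)\big)\frac{du}u\ \longrightarrow\ x^{1-\rho}.
\]

This ratio has polynomial growth uniformly in $m$. For $x\ge1$ it is at most $x$. For $x\le1$ it is at most $1$ as long as $x_mx$ lies in the neighbourhood where $P$ increases, which is always so for the endpoint $0$. For the endpoint $\infty$, let that neighbourhood be $[x_*,\infty)$ with $x_*\ge1$, and take $m\ge1$. The remaining $x$ satisfy $x\le x_mx\le x_*$, so the ratio is at most $K(x_*^K+x^{-K})$ by Assumption \ref{asp:U}.

It follows that $U_m\to(x^{1-\rho}-1)/(1-\rho)$ locally uniformly, with $|U_m(x)|\le K(x^K+x^{-K})$. The function
\[
x\mapsto\frac{v(0,x_mx)-U(x_m)}m
\]
is the value function for utility $U_m$ and weight $1$. Since the moments of $X_T$ and $1/X_T$ are bounded uniformly over policies, it converges pointwise to the value function for utility $(x^{1-\rho}-1)/(1-\rho)$ and weight $1$. By Theorem \ref{thm:power}(d), the limit violates the concavity inequality at some three points. Hence $v(0,\cdot)$ is not concave once $m$ is small (resp.\ large) enough, and $R(0,\cdot)$ takes negative values. \qed

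\subsection{Proof of Theorem \ref{thm:main}(c)}
We pass to the zero-volatility limit, which is given by a Hopf--Lax formula. Put $F(y)=U(e^y)/m$ and $\Phi=\Lambda(\cdot,0)$, and let $I$ be the Legendre transform of $\Phi$. The derivative $\Phi'$ is a diffeomorphism from $\R$ onto the interior of the bounded interval $\{\beta\cdot\pi:\pi\in\cC\}$. In this interior, $I$ is smooth and $I'=(\Phi')^{-1}$. Elsewhere $I=+\infty$; this includes the endpoints, because hyperplanes have zero volume. By the Gibbs variational formula, $\KL(\lambda|\nu)\ge I(A(\lambda))$, with equality when $\lambda\propto e^{\zeta\beta\cdot\pi}$ for some $\zeta\in\R$.

Let $v^\varepsilon$ be the value function for volatility $\varepsilon\sigma$, and put $\Psi_\varepsilon(y)=v^\varepsilon(0,e^{y-rT})/m-T\ln|\cC|$. Then
\[
\Psi_\varepsilon(y)=\sup_\lambda\E\Big[F\Big(y+\int_0^T\!\big(A(\lambda_s)-\tfrac{\varepsilon^2}2B^2(\lambda_s)\big)ds+\varepsilon\!\int_0^T\!B(\lambda_s)\,dW_s\Big)-\int_0^T\!\KL(\lambda_s|\nu)\,ds\Big].
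\]
Removing the terms containing $\varepsilon$ changes the expected reward by $O(\varepsilon)$, uniformly over policies. Jensen's inequality in time gives an upper bound for the resulting problem, and a constant policy attains it. Therefore
\[
\Psi_\varepsilon(y)\longrightarrow\Psi(y):=\max_\alpha\{F(y+T\alpha)-TI(\alpha)\}.
\]
The maximum is attained in the open interval $\{I<\infty\}$, by lower semicontinuity of $I$.

Suppose that $v^\varepsilon(0,\cdot)$ is concave along a sequence $\varepsilon\to0$. Then $x\mapsto\Psi(\ln x)$ is concave. If $\alpha$ is a maximizer at $y$, the $C^1$ function $F(\cdot+T\alpha)-TI(\alpha)$ touches $\Psi$ from below at $y$. A concave function that is touched from below at every point by a $C^1$ function is differentiable, hence $C^1$. So $\Psi\in C^1$, and the first-order condition in $\alpha$ gives
\[
\Psi'(y)=F'(y+T\alpha)=I'(\alpha),\qquad\text{so that}\qquad\alpha=\Phi'(\Psi'(y)).
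\]

Define $S(y)=y+T\Phi'(\Psi'(y))$ and $S_-(u)=u-T\Phi'(F'(u))$. We have shown that $\Psi'=F'\circ S$, and so $S_-\circ S$ is the identity. The map $S$ is continuous and injective, and $S(y)-y$ is bounded. It is therefore an increasing homeomorphism of $\R$ with inverse $S_-$.

Concavity in $x$ means that $\ln\Psi'(y)-y$ is nonincreasing. Substituting $y=S_-(u)$, we find that $\ln F'(u)-u+T\Phi'(F'(u))$ is nonincreasing in $u$. At $u=\ln x_0$ we have $F'=\zeta_0$ and $F''=(1-R_U(x_0))\zeta_0$. Differentiating there yields
\[
-R_U(x_0)+T\,(1-R_U(x_0))\,\zeta_0\,\Phi''(\zeta_0)\le0,
\]
which contradicts \eqref{eq:T0}. \qed

\subsection{Proof of Proposition \ref{prop:gap}}
We use the variable $y=\ln x$. By continuity, $R<0$ on a rectangle $D=[t_1,t_2]\times[y_1,y_2]$ with $0<t_1<t_2<T$ and $y_1<y_2$. There is $\delta>0$ such that
\begin{equation}\label{eq:delta}
\KL\big(\lambda\,|\,\lambda^*(\cdot|s,e^y)\big)\ge\delta\qquad\text{for all log-concave }\lambda\text{ and all }(s,y)\in D.
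\end{equation}
Otherwise, by Pinsker's inequality and compactness of $D$, log-concave densities would converge almost everywhere to some $f=\lambda^*(\cdot|s,e^y)$ with $(s,y)\in D$. Then $f((\pi+\pi')/2)^2\ge f(\pi)f(\pi')$ for almost all pairs, contradicting the strict convexity of $\ln f$.

Suppose that $\lambda^j\in\mathcal G$ and $J(0,x;\lambda^j)\to v(0,x)$. Let $Y^j$ be the log-wealth under $\lambda^j$, and let $Y^{*,j}$ be the optimal log-wealth driven by the same Brownian motion. The law of $Y^{*,j}$ does not depend on $j$. By Pinsker's inequality,
\[
|A(\lambda)-A(\lambda')|+|B^2(\lambda)-B^2(\lambda')|+|B(\lambda)-B(\lambda')|^2\le K\,\KL(\lambda|\lambda')^{1/2}.
\]
Together with \eqref{eq:regret} and Doob's inequality, this shows that $Y^j$ solves the optimal log-wealth equation up to an additive error whose supremum tends to zero in $L^2$. The coefficients of that equation are bounded, and locally Lipschitz on $[0,t_2]\times\R$. Localization and Gronwall's lemma give $\sup_{s\le t_2}|Y^j_s-Y^{*,j}_s|\to0$ in probability.

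Choose a continuous $\chi\not\equiv0$ with $0\le\chi\le\mathbf 1_D$. By \eqref{eq:regret} and \eqref{eq:delta},
\[
0=\lim_j\big(v(0,x)-J(0,x;\lambda^j)\big)\ge m\delta\lim_j\E\int_0^T\chi(s,Y^j_s)\,ds=m\delta\,\E\int_0^T\chi(s,\ln X^*_s)\,ds .
\]
The right side is positive, because a locally nondegenerate diffusion on $\R$ has full support at each time $s\in(0,T)$. This is a contradiction. \qed

\section{Technical proofs of Section \ref{se:power}}\label{ap:C}

\subsection{Proof of Theorem \ref{thm:power}}

\emph{Step 1: change of variable.} By Lemma \ref{lm:mart}, $mz(t,x)=\E[(X^*_T)^{1-\rho}]$, which lies between $K^{-1}x^{1-\rho}$ and $Kx^{1-\rho}$. Also $xz_x=(1-R)z$. If $\rho<1$, then $R\le\rho$ by Lemma \ref{lm:bounds}(i), so $z_x>0$.

If $\rho>1$, then $xz_x\le0$ by Lemma \ref{lm:bounds}(ii). Differentiating \eqref{eq:lin} in $y$ shows that $xz_x=w_{yy}/m$ solves a homogeneous linear parabolic equation with smooth coefficients. If it vanished at some $(t_0,x_0)$ with $t_0<T$, the strong maximum principle would make it vanish on $[t_0,T)\times\R_+$. Then $z(T,\cdot)$ would be constant, which is false. Hence $z_x<0$.

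In both cases $R\ne1$, and $z(t,\cdot)$ is a diffeomorphism of $\R_+$. So $\cR$ is well defined and continuous, and it is smooth for $\tau>0$. Let $v^1(\tau,x)$ be the value for $m=1$, $r=0$ and remaining time $\tau$. By the homogeneity of $U$,
\[
v(t,x)=m\,v^1\big(T-t,\ m^{-1/(1-\rho)}e^{r(T-t)}x\big).
\]
Hence $\cR$ does not depend on $m$, $r$ or $T$.

Put $\varphi(\tau,\zeta)=\Lambda(\zeta,\cR(\tau,\zeta))$. Both $z$ and $\varphi(T-t,z)=\Lambda(z,R)$ solve the linear equation \eqref{eq:lin}. The chain rule therefore gives
\begin{equation}\label{eq:phi}
\varphi_\tau=\omega\,\varphi_{\zeta\zeta},\qquad\varphi(0,\zeta)=\Lambda(\zeta,\rho),\qquad\omega:=\tfrac12B^2(\lambda_{\zeta,\cR})\,\zeta^2(1-\cR)^2>0,
\end{equation}
where $\lambda_{\zeta,\cR}\propto e^{\zeta g_\cR}$.

\emph{Step 2: $\varphi$ is convex in $\zeta$.} We use the three-path coupling of \citet{Hobson}, written with a determinant as in \citet{KM}. Fix $t<T$ and $\zeta_1<\zeta_2<\zeta_3$. Run three independent optimal wealth processes $X^i$ from time $t$, chosen so that $Z^i_s=z(s,X^i_s)$ starts at $\zeta_i$. Let $\Delta_s$ be the determinant with rows $(1,Z_s^i,\varphi(T-s,Z^i_s))$, $i=1,2,3$. By Lemma \ref{lm:mart}, each of its terms is a product of two independent martingales. So $\Delta$ is a continuous martingale.

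Stop it when two of the $Z^i$ first meet, or at $T$ if they do not meet. At a meeting, two rows agree and $\Delta=0$. Otherwise $Z^1_T<Z^2_T<Z^3_T$, and $\Delta_T\ge0$ by the convexity of $\Lambda(\cdot,\rho)$. Optional stopping gives $\Delta_t\ge0$, which is the convexity of $\varphi(T-t,\cdot)$.

\emph{Step 3: proof of (a).} By \eqref{eq:phi} and Step 2, $\psi=\varphi_\tau$ is nonnegative. It solves $\psi_\tau=\omega\psi_{\zeta\zeta}+(\omega_\tau/\omega)\psi$. If $\psi$ vanished at a point with $\tau=\tau_0>0$, the strong maximum principle would give $\psi=0$, and hence $\varphi_{\zeta\zeta}=0$, on $(0,\tau_0]\times\R_+$. Then $\Lambda(\cdot,\rho)$ would be affine, which is false. Thus $\varphi_\tau>0$. Since $\Lambda(\zeta,\cdot)$ is decreasing, (a) follows.

\emph{Step 4: proof of (b).} By (a) and Lemma \ref{lm:bounds}(iii), the limit $\cR_\infty$ exists and takes values in $[\ell(\rho),\rho]$. The function $\varphi_\infty(\zeta)=\Lambda(\zeta,\cR_\infty(\zeta))$ is finite and convex, so $\varphi_\infty$ and $\cR_\infty$ are continuous. Moreover, $\Lambda(\zeta,\rho)\le\varphi_\infty(\zeta)\le c(\rho)\zeta$, and therefore
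\begin{equation}\label{eq:ends}
\varphi_\infty(0+)=0,\qquad\lim_{\zeta\to\infty}\frac{\varphi_\infty(\zeta)}\zeta=c(\rho).
\end{equation}

We show that $\varphi_\infty$ is affine on each component of the open set $O=\{\cR_\infty\ne1\}$. Let $0\le\chi\in C_c^\infty(O)$. If $\rho<1$, then $1-\cR\ge1-\rho$. If $\rho>1$, then $\cR-1\ge\cR_\infty-1>0$ on the support of $\chi$. As $\cR$ is bounded, in both cases $\omega\ge\omega_0>0$ on that support, uniformly in $\tau$. Hence
\[
0\le\omega_0\int\chi''\varphi\,d\zeta=\omega_0\int\chi\,\varphi_{\zeta\zeta}\,d\zeta\le\frac d{d\tau}\int\chi\varphi\,d\zeta .
\]
The right side is integrable over $\tau\in(1,\infty)$, while $\int\chi''\varphi\,d\zeta$ converges to $\int\chi''\varphi_\infty\,d\zeta$. This limit must be zero, so $\varphi_\infty''=0$ on $O$.

If $\rho<1$, then $O=\R_+$, and \eqref{eq:ends} gives $\varphi_\infty(\zeta)=c(\rho)\zeta$.

If $\rho>1$, put $\Lambda_1=\Lambda(\cdot,1)$. Then $\varphi_\infty\le\Lambda_1$ and $O=\{\varphi_\infty<\Lambda_1\}$. Both functions vanish at $0$. On a bounded component of $O$, $\varphi_\infty$ would be a chord of the convex function $\Lambda_1$ lying below it, which is impossible. So $O=(\zeta_*,\infty)$ for some $\zeta_*\in[0,\infty]$. By convexity and \eqref{eq:ends}, all slopes of $\varphi_\infty$ are at most $c(\rho)$, and its slope on $O$ equals $c(\rho)$. Thus $\varphi_\infty'=\Lambda_1'\le c(\rho)$ on $(0,\zeta_*)$. If $\zeta_*<\infty$, comparing right derivatives at $\zeta_*$ gives $\Lambda_1'(\zeta_*)\ge c(\rho)$, so $\Lambda_1'\ge c(\rho)$ on $O$. Hence $\varphi_\infty'=\min\{\Lambda_1',c(\rho)\}$, which is \eqref{eq:limit}.

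Uniqueness in \eqref{eq:limit} follows from the strict monotonicity of $\Lambda(\zeta,\cdot)$.

\emph{Step 5: proof of (c) and (d).} Let $\rho<1$. Divide \eqref{eq:limit} by $\zeta$ and let $\zeta\to0$. Since $\cR_\infty$ is bounded, we obtain $\beta\cdot\bar\pi-\cR_\infty(\zeta)B^2(\nu)/2\to c(\rho)$, that is, $\cR_\infty(\zeta)\to\ell(\rho)$. With Lemma \ref{lm:bounds}(iii), this proves (c).

If $\rho<\rho_c$, then $\rho<1$ and $\ell(\rho)<0$ by \eqref{eq:equiv}. By (c),
\[
T_*(\rho):=\inf\{\tau\ge0:\ \cR(\tau,\zeta)<0\text{ for some }\zeta\}
\]
is finite. The assertions for $\tau<T_*(\rho)$ and for $\tau>T_*(\rho)$ follow from the strict monotonicity in (a). If $\rho=0$, part (a) gives $\cR(\tau,\cdot)<0$ for every $\tau>0$, so $T_*(0)=0$. \qed

\end{document}
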